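\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\hb}{\mathrm{h}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\PB}{P_{\rm B}}
\newcommand{\Pf}{P_{\rm far}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Esp}{E_{\rm sp}}

\begin{document}
\title{On Optimum Multiuser Efficiency of Randomly Spread CDMA at Finite SNR and Logarithmic Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the optimum detector of a heavily loaded CDMA system is more efficient at a finite Signal to Noise Ratio (SNR) than in the limit of vanishing noise. There are $K$ equal-power BPSK users and $N$ chips, the spreading is i.i.d.\ Gaussian or binary antipodal, $K/N$ is of order $\log K$, and limits are taken in probability. If $K/(N\log_3K)$ has a limit in $(\frac12,\frac12\log_23)$, the asymptotic efficiency tends to $0$. Nevertheless, the bit-error rate is asymptotically equal to the single-user one throughout a window of SNR, both ends of which we determine. When $K/N-\frac12\log_2K$ converges, we find the limiting efficiency uniformly over all SNRs above $0$ dB. For Gaussian spreading its peak over this range is $\min\{1,K4^{-K/N}/(2\e)\}+o(1)$. We also prove that no set of unit-energy signatures has a peak above $K4^{-K/N}/\e+o(1)$. Random Gaussian spreading therefore reaches unit peak efficiency at a load that is asymptotically within half a user per chip of the best possible.
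\end{abstract}

\section{Introduction}

The multiuser efficiency of a detector is the fraction of the SNR that a lone user would need in order to have the same bit-error rate. For the optimum detector it is usually studied through its limit as the noise vanishes, which is a minimum distance \cite{verdu}. Tse and Verd\'u \cite{tse} proved that this asymptotic efficiency tends to $1$ for $K$ randomly spread users on $N$ chips at any fixed load $K/N$. Sedaghat, M\"uller and Marvasti \cite{smm} let the load grow. With $\zeta=K/(N\log_3K)$, they reached the same conclusion for $\zeta<\frac12$ under Gaussian spreading and for $\zeta<\frac38$ under binary antipodal spreading. They also noted that the coin weighing bound \cite{er,lind} makes the asymptotic efficiency of binary signatures zero for $\zeta>\frac12\log_23$, and they left the range $\frac12<\zeta<\frac12\log_23$ open.

The base $3$ in these results comes from counting ternary error vectors. However, an error vector of weight $w$ is possible for only a fraction $2^{-w}$ of the data vectors, and the zero-noise limit ignores this factor. This suggests a question: \emph{at which SNR is a randomly spread system most efficient, and up to which load is that efficiency equal to one?} We answer it for both ensembles of \cite{smm}, for loads of order $\log K$ and SNRs of at least $0$ dB, with convergence in probability. In the open range above, the efficiency jumps from $0$ to $1$ at the Shannon limit, stays at $1$ up to an explicit SNR of order $K$, and then decays to $0$. For Gaussian spreading, unit efficiency survives up to $K/N=\frac12\log_2(K/2\e)$. To first order this is $\log_23\approx1.58$ times the load in \cite{smm}. No signature design reaches it beyond $K/N=\frac12\log_2(K/\e)+o(1)$.

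At fixed load and fixed SNR the optimum detector is described by the formula of Tanaka \cite{tanaka}; see \cite{rp} for a rigorous treatment. Alishahi \emph{et al.}\ \cite{alishahi} found the noiseless sum capacity of binary signatures at logarithmic load. It is one bit per user up to $K/N\sim\frac12\log_2K$, which agrees with our critical load but does not control exponentially small error rates. We obtain those rates by adapting Gallager's random coding exponent and its tightness \cite{gallager,gallager73} to the dependent codewords of a typical spreading matrix. The error floor that appears has two branches, like the exponent of typical random codes in Barg and Forney \cite{bf}. Our converse rests on a dense cluster of codewords that every spreading matrix contains. The closest earlier result is the noiseless bound of Cohen \cite{cohen}, who concentrates the outputs of a sign matrix by choosing the inputs sequentially.

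Section II sets up the model, proves a converse for arbitrary signatures and computes the efficiency of random spreading. Section III derives the peak efficiency and compares it with the limits for detecting matrices. Conclusions are drawn in Section IV, and three longer proofs are placed in the appendices.

\section{Optimum Multiuser Efficiency at Finite SNR}

Let $\m H$ be an $N\times K$ matrix with columns $\m h_k$, known to the receiver. The data vector $\m b$ is uniform on $\{\pm1\}^K$, and $\m{Hb}$ is observed in white Gaussian noise of variance $1/s$, so that $s$ is the SNR. Equivalently, the receiver sees
\begin{equation}
\m r=\m{Ab}+\m z,\qquad \m A=\sqrt N\m H,\qquad \m z\sim\mathcal N(\m0,v\m I),\qquad v=N/s .
\end{equation}
\emph{Random spreading} means that the entries of $\m A$ are i.i.d., either standard Gaussian or uniform on $\{\pm1\}$. A sequence of matrices is \emph{admissible} if $\max_k\|\m h_k\|^2\le1+o(1)$.

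Throughout the paper $K\to\infty$ and $\zeta=K/(N\log_3K)$ stays in a compact subset of $(0,\infty)$. We write
\begin{equation}
\beta=\frac KN,\qquad \lambda_K=\frac{4^\beta}{K},\qquad s_0=\frac{4^\beta}{\beta}=\lambda_KN,\qquad c_K=\frac{N\ln K}{2K}=\frac{\ln3}{2\zeta}.
\end{equation}
Thus $\beta$ is of order $\ln K$, and $2^K=(\lambda_KK)^{N/2}$. The $\mathcal N(0,v)$ density is $\phi_v$, the Gaussian tail function is $Q$, and $\hb$ is the binary entropy in nats. The constant $C$ may change between lines and depend on fixed parameters. ``Whp'' means with probability tending to $1$ over $\m H$.

For a given $\m H$, let $\Pe(s)$ be the minimum bit-error rate averaged over the users, and $\PB(s)$ the minimum probability of error for the whole vector. Both are nonincreasing in $s$, and $\PB/K\le\Pe\le\PB$. Revealing the other users' bits gives the single-user bound
\begin{equation}
\Pe(s)\ge P_1(s):=\frac1K\sum_kQ(\|\m h_k\|\sqrt s).
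\end{equation}
The \emph{efficiency} $\eta(s)$ and the \emph{peak efficiency} $\hat\eta$ are defined by
\begin{equation}
\Pe(s)=Q\big(\sqrt{s\,\eta(s)}\big),\qquad \hat\eta=\sup_{s\ge1}\eta(s).
\end{equation}
The restriction $s\ge1$ excludes the trivial limit $s\to0$, in which noise masks all interference. The quantity studied in \cite{tse,smm} is $\eta(\infty)$, the minimum of $\|\m{Hx}\|^2$ over nonzero error vectors $\m x\in\{0,\pm1\}^K$.

For admissible matrices $\hat\eta\le1+o(1)$. The bounds
\begin{equation}\label{Q}
\frac{\e^{-u^2/2}}{\sqrt{2\pi}(1+u)}\le Q(u)\le\e^{-u^2/2},\qquad u\ge0,
\end{equation}
then give, uniformly in $s\ge\ln^2K$,
\begin{equation}\label{etalog}
\eta(s)=-\frac2s\ln\Pe(s)+o(1)=-\frac2s\ln\PB(s)+o(1).
\end{equation}

Binary chips confine the codewords to a lattice. To account for this, put
\begin{equation}
\vartheta_v(u)=4\sum_{k\in\mathbb Z}\phi_v(u+4k)\ \text{ for binary spreading},\qquad \vartheta_v\equiv1\ \text{ otherwise}.
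\end{equation}
For $\rho\ge0$ let $v_\rho=(1+\rho)v$, and define
\begin{equation}\label{G}
L(\rho,v)=\ln\Big(\frac14\int_0^4\vartheta_{v_\rho}(u)^{1+\rho}du\Big),\qquad
G_\lambda(\rho,v)=\frac\rho2\ln\frac1{\lambda v_\rho}-L(\rho,v),
\end{equation}
\begin{equation}
\Er(v)=\max_{0\le\rho\le1}G_\lambda(\rho,v),\qquad \Esp(v)=\sup_{\rho\ge0}G_\lambda(\rho,v).
\end{equation}
Since $\vartheta_v$ has mean $1$ over a period, Jensen's inequality gives $L\ge0$.

\subsection{The optimum multiuser efficiency for arbitrary spreading}

We begin with three lemmas, each valid for every admissible sequence.

\begin{lemma}\label{low}
For fixed $\epsilon\in(0,1)$, $\eta(s)\to0$ uniformly in $1\le s\le(1-\epsilon)s_0$.
\end{lemma}
\begin{IEEEproof}
Fano's inequality for each bit and the Gaussian capacity bound give
\[
K\big(\ln2-\hb(\Pe)\big)\le\frac N2\ln\big(1+(1+o(1))\beta s\big).
\]
For $s\le\beta$ this forces $\Pe\to\frac12$, so $\eta(s)\le Q^{-1}(\Pe)^2\to0$. For $\beta\le s\le(1-\epsilon)s_0$ the argument of the logarithm is at most $(1-\epsilon/2)4^\beta$, so $\hb(\Pe)\ge\epsilon/(4\beta)$. As $\hb(p)\le2\sqrt p$, \eqref{Q} gives $\eta(s)\le\frac4\beta\ln\frac{8\beta}\epsilon\to0$.
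\end{IEEEproof}

Call $\m b'\ne\m b$ a \emph{$\delta$-neighbor} of $\m b$ if $\|\m H(\m b-\m b')\|\le2\delta$.

\begin{lemma}\label{nb}
If $\delta=O(1)$ and a fraction $p$ of the data vectors have a $\delta$-neighbor, then $\eta(s)\le\delta^2+\frac2s\ln\frac1p+o(1)$ uniformly in $s\ge\ln^2K$.
\end{lemma}
\begin{IEEEproof}
The maximum likelihood (ML) detector with uniformly broken ties attains $\PB$. It errs with probability at least $Q(\delta\sqrt s)$ on each such data vector. Apply \eqref{Q} and \eqref{etalog}.
\end{IEEEproof}

The third lemma says that no matrix can avoid the cluster that independent Gaussian codewords would form. Let $I(\tau)=\frac12(\tau-1-\ln\tau)$.

\begin{lemma}\label{cluster}
For fixed $\tau\in(0,1]$, some ball of radius $\sqrt{(\tau+o(1))K}$ contains $\m{Hb}$ for at least $2^K\e^{-NI(\tau)-o(N)}$ data vectors $\m b$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appA}.
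\end{IEEEproof}

\begin{theorem}\label{sp}
Let $\lambda_K\to\lambda\in(0,\infty)$ and fix $v>0$. Every admissible sequence satisfies
\begin{equation}
\limsup\eta(N/v)\le\min\{1,2v\Esp(v)\}
\end{equation}
with $\vartheta\equiv1$. If all entries of $\m A$ are $\pm1$, this also holds with the binary $\vartheta$.
\end{theorem}
\begin{IEEEproof}
We apply the change of measure proof of the sphere-packing bound \cite{har} to the cluster. Fix $\rho\ge0$ and put
\[
\tau=\frac1{1+\rho},\qquad q=\phi_{v_\rho}\vartheta_{v_\rho}^\rho\e^{-L},\qquad \bar q=\vartheta_{v_\rho}^{1+\rho}\e^{-L}.
\]
Then $q$ is a probability density, and $\bar q$ has period $4$ and mean $1$. Let
\[
D=\int q\ln\frac q{\phi_v}\ge0,\qquad S=\int q\ln\frac{\bar q}q,\qquad J(\rho)=I(\tau)+\frac12\ln\frac{2\pi\e\tau}\lambda-S .
\]
We have $D-\rho S=\int q\ln(\phi_{v_\rho}^{1+\rho}/\phi_v)-L$. The ratio in this integral is the constant $(2\pi v_\rho)^{-\rho/2}(1+\rho)^{-1/2}$. Substitution gives
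\begin{equation}\label{ident}
I(\tau)+D+\rho J(\rho)=G_\lambda(\rho,v).
\end{equation}

Suppose that $J(\rho)<0$, and fix $0<\epsilon<-J(\rho)$. Among the data vectors of Lemma~\ref{cluster}, let $\mathcal C$ consist of those with the more frequent value of $\prod_kb_k$. In the binary case all $\m{Ab}$ with $\m b\in\mathcal C$ are congruent modulo $4$ to one vector $\m y$. In the general case take $\m y=\m0$. Let $\mathcal Z$ be the set of $\m z$ with
\[
\|\m z\|^2\le CN,\qquad \sum_\ell\ln\frac{q(z_\ell)}{\phi_v(z_\ell)}\le N(D+\epsilon),\qquad \sum_\ell\ln\frac{\bar q(z_\ell)}{q(z_\ell)}\ge N(S-\epsilon).
\]
For a suitable $C$, the law of large numbers gives $q^{\otimes N}(\mathcal Z)\to1$. The points $\m{Ab}+\m z$ with $\m b\in\mathcal C$ and $\m z\in\mathcal Z$ lie in a ball $\mathcal B$ of radius $\sqrt{(\tau+o(1))NK}$. The decision regions $\mathcal D_{\m b}$ of an optimum detector are disjoint, so
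\begin{align*}
\sum_{\m b\in\mathcal C}q^{\otimes N}\{\m z\in\mathcal Z:\m{Ab}+\m z\in\mathcal D_{\m b}\}
&\le\e^{-N(S-\epsilon)}\int_{\mathcal B}\prod_\ell\bar q(r_\ell-y_\ell)\,d\m r\\
&\le\e^{-N(S-\epsilon)+o(N)}(2\pi\e\tau K)^{N/2}.
\end{align*}
In the last step we covered $\mathcal B$ by cubes of side $4$, which adds at most $4\sqrt N$ to its radius. After division by $|\mathcal C|$ the bound is at most $\e^{N(J(\rho)+\epsilon+o(1))}\to0$. So, for $\m b$ uniform on $\mathcal C$ and noise density $q$, the event that $\m z\in\mathcal Z$ and the detector errs has probability $1-o(1)$. Returning to the density $\phi_v$ gives $\PB\ge\e^{-N(I(\tau)+D+\epsilon+o(1))}$. By \eqref{ident},
\begin{equation}\label{sp1}
\limsup-\frac1N\ln\PB\le G_\lambda(\rho,v)-\rho J(\rho)\qquad\text{whenever }J(\rho)<0 .
\end{equation}

If $J$ is never negative, \eqref{ident} gives $\Esp(v)\ge\sup_\tau I(\tau)=\infty$, and the claim follows from $\hat\eta\le1+o(1)$. Otherwise let $\rho$ tend to $\rho_0=\inf\{\rho:J(\rho)<0\}$ through points with $J<0$. As $J$ is continuous, either $\rho_0=0$ or $J(\rho_0)=0$. Hence $\rho J(\rho)\to0$, and the theorem follows from \eqref{sp1} and \eqref{etalog}.
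\end{IEEEproof}

\subsection{The optimum multiuser efficiency for random spreading below the critical load}

Let $\m a^T$ be a row of $\m A$. For an error vector $\m x$ of weight $w$, the density or mass function of $\m a^T\m x$ is at most $C/\sqrt w$. Consequently, for all real $u$ and $\theta>0$,
\begin{equation}\label{small}
\E\,\e^{-(u+\m a^T\m x)^2/2\theta}\le C\sqrt{(1+\theta)/w}.
\end{equation}
As in \cite{smm}, we split the weights at $w_0=K/\ln^2K$. There are $\e^{O(w_0\ln\ln K)}=\e^{o(N)}$ error vectors of weight at most $w_0$.

Write $d$ for Hamming distance, and call two data vectors \emph{nearly orthogonal} if $|\m b^T\m b'|\le K\beta^{-1/3}$. Let $\mathcal E(\m b)$ be the set of $\m b'$ that have $d(\m b,\m b')>w_0$ and are not nearly orthogonal to $\m b$. Hoeffding's inequality gives $|\mathcal E(\m b)|\le2^{K+1}\e^{-N\beta^{1/3}/2}$. So, if $\lambda_Kv=O(1)$, then for any constant $C$ and large $K$,
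\begin{equation}\label{exc}
\sum_{\m b'\in\mathcal E(\m b)}\Big(\frac{Cv}{d(\m b,\m b')}\Big)^{N/2}\le2\Big(C\lambda_Kv\,\e^{-\beta^{1/3}}\ln^2K\Big)^{N/2}\le\e^{-N\beta^{1/4}}.
\end{equation}

A vector $\m b'=\m b-2\m x\ne\m b$ is a \emph{rival} if it is at least as likely as the transmitted $\m b$, that is, if $\|\m z+2\m{Ax}\|\le\|\m z\|$. Given $\m H$ and $\m b$, this has probability between $Q(\|\m{Hx}\|\sqrt s)$ and $\e^{-s\|\m{Hx}\|^2/2}$. Let $\Pf(s)$ be the probability, given $\m H$, that there is a rival at distance more than $w_0$. Scaling $\m z$ up preserves every rival, so $\Pf$ is nonincreasing in $s$. The next four lemmas concern random spreading.

\begin{lemma}\label{light}
Whp $\m H$ is admissible and, uniformly in $s\ge\ln^2K$,
\begin{equation}
P_1(s)=\e^{-(1/2+o(1))s},\qquad \Pe(s)\le P_1(s)+\e^{-0.8s}+\Pf(s).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\m x$ of weight $w$ and $\epsilon<1$, Bernstein's inequality gives $\PP(|\|\m{Hx}\|^2-w|>\epsilon w)\le2\e^{-\epsilon^2N/C}$. So whp $\|\m{Hx}\|^2=(1+o(1))w$ for all $\m x$ with $w\le w_0$. Errors of weight one contribute at most $P_1$ to the bit-error rate of the ML detector. Weights from $2$ to $w_0$ contribute at most $\sum_{w\ge2}K^w\e^{-0.45ws}\le\e^{-0.8s}$.
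\end{IEEEproof}

\begin{lemma}\label{second}
Let $c_K\to c$. Let $w$ be even with $w/K\to t\in(0,1)$, where $\hb(t)+t\ln2>c$. Let $f(u)$ be $1_{\{|u|\le\delta\}}$ or $\e^{-u^2/2v}$, with $\delta,v>0$ fixed. Let $Z$ be the sum of $\prod_\ell f((\m{Ax})_\ell)$ over all error vectors of weight $w$. Then $Z/\E Z\to1$ in probability, and
\begin{equation}
\E Z=(1+o(1))\binom Kw2^w\Big(\frac{m_f}{\sqrt{2\pi w}}\Big)^N,
\end{equation}
where $m_f=\int f$ for Gaussian spreading and $m_f=2\sum_{k\in\mathbb Z}f(2k)$ for binary spreading.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

\begin{lemma}\label{frac}
Let $c_K\to c<\frac32\ln2$ and $\lambda_K=O(1)$. For fixed $\delta>0$, whp a fraction at least $\lambda_K^{N/2}\e^{-CN}$ of the data vectors have a $\delta$-neighbor.
\end{lemma}
\begin{IEEEproof}
Take $w=2\lfloor K/4\rfloor$. Let $n(\m b)$ count the $\m b'$ with $d(\m b,\m b')=w$ and $\|\m A(\m b-\m b')\|_\infty\le2\delta$. All of these are $\delta$-neighbors. By Lemma~\ref{second}, whp the average of $n(\m b)$ over $\m b$ is $2^{-w}Z\ge\lambda_K^{N/2}\e^{-CN}$.

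Let $\m b',\m b''$ be at distance $w$ from $\m b$, with $d(\m b',\m b'')=2j$. There are $j$ positions at which only $\m b''$ differs from $\m b$. Conditioning on the other columns and using \eqref{small}, both are counted with probability at most $(C/w)^{N/2}\min\{1,(C/j)^{N/2}\}$. Now sum the last factor over $\m b''$. The terms with $2j\le w_0$ give $\e^{o(N)}$. Those in $\mathcal E(\m b')$ give at most $1$ by \eqref{exc}. The rest give at most $2^K(C/K)^{N/2}\le\e^{CN}$. Thus $\E\,n(\m b)^2\le\lambda_K^{N/2}\e^{CN}$. Markov's inequality over $\m H$ and the Cauchy--Schwarz inequality over $\m b$ finish the proof.
\end{IEEEproof}

\begin{lemma}\label{gal}
(i) Let $v$ be fixed or tend to infinity, with $\lambda_Kv=O(1)$. For fixed $\rho\in[0,1]$,
\begin{equation}
\E\Pf(N/v)\le\e^{-NG_{\lambda_K}(\rho,v)+o(N)}+\e^{-N\beta^{1/4}}.
\end{equation}
(ii) Let $\lambda_K\to\lambda\in(0,\infty)$, and fix $v$ with $\Esp(v)>\Er(v)$. Then whp $\PB(N/v)\ge\e^{-N\Er(v)-o(N)}$.
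\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

For $c>\ln2$ define the floor exponent
\begin{equation}\label{F}
F=\min\{c-\hb(t):\hb(t)+t\ln2\ge c\}=
\begin{cases}
c-\ln2,&\ln2<c<\frac32\ln2,\\
t_c\ln2,&\frac32\ln2\le c\le\ln3,\\
\infty,&c>\ln3,
\end{cases}
\end{equation}
where $t_c\in[\frac12,\frac23]$ solves $\hb(t)+t\ln2=c$. The explicit form holds because $\hb(t)+t\ln2$ is concave, with maximum $\ln3$ at $t=\frac23$.

\begin{theorem}\label{window}
Consider random spreading with $\zeta\to\zeta_0\in(0,\frac12\log_23)$. Put $c=\ln3/(2\zeta_0)$ and fix $\epsilon\in(0,1)$. The following limits hold in probability, uniformly over the indicated ranges of $s$.
\begin{enumerate}
\item[(a)] $\eta(s)\to0$ for $1\le s\le(1-\epsilon)s_0$.
\item[(b)] $\Pe(s)/P_1(s)\to1$ for $(1+\epsilon)s_0\le s\le(2-\epsilon)KF$.
\item[(c)] If $\zeta_0\ne\frac12$, then $\eta(s)-\min\{1,2KF/s\}\to0$ for $s\ge(1+\epsilon)s_0$.
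\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) is Lemma~\ref{low}. We next show that whp, for all $s\ge s_1:=(1+\epsilon)s_0$,
\begin{equation}\label{far}
\Pf(s)\le\e^{-s}+\e^{-K(F-o(1))},
\end{equation}
where the last term is absent if $F=\infty$.

Since $s_0=K^{\ln2/c+o(1)}$ and $c>\ln2$, the value $v=N/s_1$ tends to infinity, and so $L\to0$. With $\rho=\epsilon/2$, the exponent $G_{\lambda_K}(\rho,v)$ tends to $\frac\rho2\ln\frac{1+\epsilon}{1+\rho}=:2\kappa>0$. By Lemma~\ref{gal}(i) and Markov's inequality, whp $\Pf(s_1)\le\e^{-\kappa N}$. Monotonicity gives \eqref{far} for $s\le\kappa N$.

Now let $s\ge\kappa N$. Fix a small $\gamma>0$ and put $\delta=\gamma/(2c)$. Call a weight $w=tK>w_0$ \emph{rare} if $\hb(t)+t\ln2\le c-\gamma$. By \eqref{small} with $\theta=K^\delta$, every $\m x$ of weight above $w_0$ satisfies
\[
\PP(\|\m{Hx}\|^2\le K^\delta)\le(CK^\delta/w_0)^{N/2}=\e^{-(c-\gamma/2)K+o(K)}.
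\]
At most $K\e^{(c-\gamma)K}$ error vectors have rare weight. So whp all of them have $\|\m{Hx}\|^2>K^\delta$, and they contribute at most $2^K\e^{-sK^\delta/2}\le\e^{-s}$ to $\Pf(s)$. If $c>\ln3$ and $\gamma$ is small, every weight above $w_0$ is rare. Otherwise the remaining weights contribute at most $\sum_{\m x}2^{-w}\e^{-\kappa\|\m{Ax}\|^2/2}$. By \eqref{small}, the mean of this sum is at most
\[
\sum_w\binom Kw\Big(\frac Cw\Big)^{N/2}\le\exp\big(-K\min\{c-\hb(t):\hb(t)+t\ln2\ge c-\gamma\}+o(K)\big).
\]
The minimum tends to $F$ as $\gamma\to0$, so Markov's inequality proves \eqref{far}. Together with Lemma~\ref{light} and \eqref{etalog}, this gives (b) and the lower bound on $\eta$ in (c).

It remains to prove $\eta(s)\le2KF/s+o(1)$ when $c<\ln3$. Fix any $\delta>0$. If $c<\frac32\ln2$, Lemma~\ref{frac} shows that whp a fraction at least $\e^{-K(c-\ln2+o(1))}$ of the data vectors have a $\delta$-neighbor. If $c\ge\frac32\ln2$, take $t\in(t_c,\frac23)$. By Lemma~\ref{second}, whp there is an $\m x$ of weight $w\sim tK$ with $\|\m{Hx}\|\le\delta$. A fraction $2^{-w}$ of the data vectors agree with $\m x$ on its support, and each of them has the $\delta$-neighbor $\m b-2\m x$. In both cases apply Lemma~\ref{nb}, and let $\delta\to0$ and $t\to t_c$.
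\end{IEEEproof}

Letting $s\to\infty$ in (c) shows that $\eta(\infty)\to1$ for $\zeta_0<\frac12$, and that $\eta(\infty)\to0$ for $\frac12<\zeta_0<\frac12\log_23$. In the latter range, (b) nevertheless gives the single-user error rate from $s\approx s_0=K^{\ln2/c+o(1)}$ to $s\approx2KF$. The width of this window in decibels is proportional to $\log K$, and (a) and (c) show that both of its ends are sharp.

\subsection{The optimum multiuser efficiency for random spreading at the critical load}

The two ends of the window meet when $K/N=\frac12\log_2K+O(1)$, that is, when $\lambda_K$ is of order one. Here the two ensembles have different limits.

\begin{theorem}\label{crit}
For random spreading with $\lambda_K\to\lambda\in(0,\infty)$,
\begin{equation}
\sup_{s\ge1}\Big|\eta(s)-\min\Big\{1,\frac{2N}s\Er\Big(\frac Ns\Big)\Big\}\Big|\to0\quad\text{in probability}.
\end{equation}
\end{theorem}
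\begin{IEEEproof}
Fix $v$. Lemma~\ref{light}, Lemma~\ref{gal}(i) and Markov's inequality give $\eta(N/v)\ge\min\{1,2v\Er(v)\}-o(1)$ whp. The reverse inequality follows from Theorem~\ref{sp} if $\Esp(v)=\Er(v)$, and from Lemma~\ref{gal}(ii) otherwise. The function $\eta(N/v)/v=Q^{-1}(\Pe)^2/N$ is monotone in $v$ and its limit is continuous. Hence the convergence is uniform on compact subsets of $0<v<\infty$.

For $v\ge2/\lambda$ we have $\Er(v)=0$, and Lemma~\ref{low} applies. As $v\to0$, we have $2v\Er(v)\le v\ln\frac1{\lambda v}\to0$. Since $c_K\to\ln2$, Lemmas~\ref{nb} and~\ref{frac} give whp $\eta(N/v)\le\delta^2+C_\delta v+o(1)$, uniformly in $v\le1$, for any fixed $\delta>0$. So both terms are uniformly small near $v=0$.
\end{IEEEproof}

For Gaussian spreading and $s=\mu s_0$, the limit in Theorem~\ref{crit} is
\begin{equation}
\min\Big\{1,\ \frac1{\lambda\mu}\max_{0\le\rho\le1}\rho\ln\frac\mu{1+\rho}\Big\}.
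\end{equation}
The constraint $\rho\le1$ can be dropped when $\mu\le2\sqrt\e$. By Theorem~\ref{sp}, at these SNRs and the critical load, no admissible signatures have a larger limiting efficiency than random Gaussian ones.

\section{Peak Efficiency and Detecting Matrices}

We now maximize over the SNR. From \eqref{G} and $L\ge0$,
\begin{equation}\label{max}
2vG_\lambda(\rho,v)\le\frac\rho{1+\rho}\,v_\rho\ln\frac1{\lambda v_\rho}\le\frac\rho{1+\rho}\cdot\frac1{\e\lambda},
\end{equation}
with equality if $\vartheta\equiv1$ and $v_\rho=1/(\e\lambda)$.

\begin{theorem}\label{univ}
Every admissible sequence satisfies $\hat\eta\le\min\{1,1/(\e\lambda_K)\}+o(1)$.
\end{theorem}
\begin{IEEEproof}
Pass to a subsequence with $\lambda_K\to\lambda\in[0,\infty]$. Since $\hat\eta\le1+o(1)$, we may assume $\lambda>0$. By Lemma~\ref{low} we may also assume $v\le2/\lambda_K$.

Fix $\tau\in(0,1]$ and $\epsilon>0$, and put $\delta^2=(1+\epsilon)\e^{\tau-1}/\lambda_K$. In the cluster of Lemma~\ref{cluster}, the codewords without a $\delta$-neighbor are centers of disjoint balls of radius $\delta$. Comparing volumes, their number is at most
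\[
(\tau K/\delta^2)^{N/2}\e^{o(N)}=(1+\epsilon)^{-N/2}\,2^K\e^{-NI(\tau)+o(N)}.
\]
This is a vanishing part of the cluster. Lemma~\ref{nb} therefore gives
\[
\eta(N/v)\le(1+\epsilon)\e^{\tau-1}/\lambda_K+2vI(\tau)+o(1).
\]
This settles the case $\lambda=\infty$. For finite $\lambda$, choose $\tau$ and $\epsilon$ small and then $v_0$ small. For $v\le v_0$ the right-hand side then exceeds $1/(\e\lambda)$ by as little as we wish. On $[v_0,3/\lambda]$, apply Theorem~\ref{sp} and \eqref{max} on a fine finite grid, and use the monotonicity of $\eta(N/v)/v$ between grid points.
\end{IEEEproof}

\begin{theorem}\label{peak}
Consider random spreading with $\lambda_K\to\lambda\in[0,\infty]$. In probability, $\hat\eta\to1$ if $\lambda=0$, $\hat\eta\to0$ if $\lambda=\infty$, and otherwise
\begin{equation}
\hat\eta\to\min\{1,\Gamma(\lambda)\},\qquad\Gamma(\lambda)=\sup_{v>0}2v\Er(v).
\end{equation}
For Gaussian spreading $\Gamma(\lambda)=1/(2\e\lambda)$, and the limit of $\hat\eta$ is attained at $s=2\e s_0$. For binary spreading $\Gamma(\lambda)\le1/(2\e\lambda)$, and $\Gamma(\lambda)>1$ for $\lambda\le0.179$.
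\end{theorem}
\begin{IEEEproof}
If $\lambda=0$, use Lemma~\ref{gal}(i) with $v=\rho=1$. Since $G_{\lambda_K}(1,1)\to\infty$, whp $\Pf(N)\le\e^{-N}$, and Lemma~\ref{light} gives $\eta(N)\to1$. The case $\lambda=\infty$ follows from Theorem~\ref{univ}, and the remaining case from Theorem~\ref{crit}. The Gaussian value and the binary upper bound follow from \eqref{max}, because $\rho/(1+\rho)\le\frac12$ with equality at $\rho=1$. For binary spreading, Parseval's identity gives
\begin{equation}\label{L1}
\e^{L(1,v)}=\sum_{k\in\mathbb Z}\e^{-\pi^2k^2v/2}.
\end{equation}
At $v=1.1$ we get $L(1,v)<0.009$. Hence $2vG_\lambda(1,v)>2.2\,(0.465-0.009)>1$ for $\lambda\le0.179$.
\end{IEEEproof}

Write the load as $K/N=\frac12\log_2K-\Delta+o(1)$, so that $\lambda=4^{-\Delta}$. Gaussian spreading has $\hat\eta\to1$ exactly when $\Delta\ge\frac12\log_2(2\e)\approx1.221$. For binary spreading the corresponding threshold lies between $1.22$ and $1.25$. No admissible design has $\hat\eta\to1$ when $\Delta<\frac12\log_2\e\approx0.721$.

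Recall that $\m H$ is \emph{detecting} if $\m b\mapsto\m{Hb}$ is injective, which is necessary for $\eta(\infty)>0$ \cite{smm}. It is not necessary for $\hat\eta\to1$. Indeed, for $\zeta_0>\frac12$, Lemma~\ref{second} with $t=\frac23$ and $\delta<1$ shows that a random binary matrix is whp not detecting. Yet its peak efficiency tends to $1$ for all $\zeta_0<\frac12\log_23$. To first order, this is the largest load at which any binary detecting matrix exists \cite{er,lind}.

\section{Conclusion}

At logarithmic load, the zero-noise limit can misrepresent the optimum detector. For i.i.d.\ Gaussian and binary antipodal spreading with $\zeta\to\zeta_0\in(\frac12,\frac12\log_23)$, the asymptotic efficiency vanishes in probability, while the bit-error rate matches that of a single user over a wide window of SNR. For Gaussian spreading, unit peak efficiency holds up to $K/N=\frac12\log_2(K/2\e)$, and no unit-energy design can add more than $\frac12+o(1)$ users per chip. We have not determined how much of this half user can be gained by design.

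\appendices
\section{}\label{appA}
\begin{IEEEproof}[Proof of Lemma~\ref{cluster}]
The characteristic function of $\m{Hb}$ is $\prod_k\cos(\m\xi^T\m h_k)$, which changes sign. We remove its negative part by choosing the center of the ball at random. Let $\delta=\beta^{-1/8}$, $\omega=\beta^{-1/2}$ and
\[
\Pi=\{\m\xi\in\mathbb R^N:|\m\xi^T\m h_k|\le\delta\text{ for all }k\}.
\]
\v{S}id\'ak's inequality \cite{sidak} states that $\PP(|X_k|\le\delta_k\text{ for all }k)\ge\prod_k\PP(|X_k|\le\delta_k)$ for centered jointly Gaussian $X_k$. So a centered Gaussian vector with covariance at most $\omega\m I$ lies in $\frac12\Pi$ with probability at least
\begin{equation}\label{sid}
\big(1-2\e^{-\beta^{1/4}/9}\big)^{N\beta}=\e^{-o(N)}.
\end{equation}

Put $\psi(\m u)=1_\Pi(\m u)\e^{-\|\m u\|^2/4\omega}$. Let $\m g$ be independent of $\m b$, with density proportional to the squared modulus of the Fourier transform of $\psi$. The characteristic function of $\m g$ is
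\[
\chi(\m\xi)=\frac{\int\psi(\m u+\m\xi/2)\psi(\m u-\m\xi/2)\,d\m u}{\int\psi^2}
=\e^{-\|\m\xi\|^2/8\omega}\,\frac{\PP(\m u+\m\xi/2\in\Pi,\ \m u-\m\xi/2\in\Pi)}{\PP(\m u\in\Pi)},
\]
where on the right $\m u\sim\mathcal N(\m0,\omega\m I)$. Thus $0\le\chi\le1$, and $\chi=0$ outside $2\Pi$. By \eqref{sid}, $\chi(\m\xi)\ge\e^{-\|\m\xi\|^2/8\omega-o(N)}$ on $\Pi$.

Let $T=\|\m{Hb}+\m g\|^2/K$. For $\rho>0$ and $\m\xi\sim\mathcal N(\m0,(\rho/\beta)\m I)$,
\begin{equation}\label{lap}
\E\,\e^{-\rho NT/2}=\E\Big[\chi(\m\xi)\prod_k\cos(\m\xi^T\m h_k)\Big].
\end{equation}
On $2\Pi$ the product lies between $\e^{-(1+\delta)\|\m H^T\m\xi\|^2/2}$ and $\e^{-\|\m H^T\m\xi\|^2/2}$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\m{HH}^T/\beta$. Their mean is at most $1+o(1)$. Then \eqref{lap} is at most $\prod_i(1+\rho\mu_i)^{-1/2}$. Restricting to $\Pi$, it is at least
\[
\e^{-o(N)}\prod_i\Big(1+\frac\rho{4\omega\beta}+(1+\delta)\rho\mu_i\Big)^{-1/2}\,\PP(\m\xi'\in\Pi),
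\]
where $\m\xi'$ is centered Gaussian with covariance at most $(\rho/\beta)\m I$. Since $\omega\beta\to\infty$, \eqref{sid} applies to $\m\xi'$. Therefore, uniformly for bounded $\rho$,
\begin{equation}\label{lap2}
\E\,\e^{-\rho NT/2}=\e^{-N\Lambda(\rho)/2+o(N)},\qquad\Lambda(\rho)=\frac1N\sum_i\ln(1+\rho\mu_i)\le\ln(1+\rho)+o(1).
\end{equation}

Note that $0\le\Lambda'\le1/\rho$ and $|\Lambda''|\le1/\rho^2$. Fix $\epsilon\in(0,1)$, and take the least $\rho\ge\epsilon$ with $\Lambda'(\rho)\le\tau$. Then $\rho\le1/\tau$. Tilt the law of $T$ by $\e^{-\rho NT/2}$. By \eqref{lap2}, for fixed $0<\gamma\le\epsilon/2$ the tilted mean of $\e^{\pm\gamma N(T-\Lambda'(\rho))/2}$ is at most $\e^{N\gamma^2/\epsilon^2+o(N)}$. Chernoff's bound shows that $T-\Lambda'(\rho)\to0$ in tilted probability. Undoing the tilt,
\[
\PP\big(T\le\tau+o(1)\big)\ge\exp\Big(-\frac N2\big[\Lambda(\rho)-\rho\Lambda'(\rho)\big]-o(N)\Big).
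\]
If $\rho=\epsilon$, the bracket is at most $\epsilon+o(1)$. Otherwise $\Lambda'(\rho)=\tau$, and it is at most $\ln(1+\rho)-\rho\tau+o(1)\le2I(\tau)+o(1)$. Some value of $\m g$ does at least as well as the average. Center the ball at minus this value, and let $\epsilon\to0$ slowly.
\end{IEEEproof}

\section{}\label{appB}
\begin{IEEEproof}[Proof of Lemma~\ref{second}]
For Gaussian spreading, $\m a^T\m x$ has density $(2\pi w)^{-1/2}(1+O(u^2/w))$ at $u$. For binary spreading and even $u$,
\[
\PP(\m a^T\m x=u)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos(u\xi)\cos^w\xi\,d\xi=\frac2{\sqrt{2\pi w}}\Big(1+O\Big(\frac{1+u^2}w\Big)\Big).
\]
This follows from Stirling's formula at $u=0$, together with $1-\cos u\xi\le u^2\xi^2/2$ and $\cos\xi\le\e^{-\xi^2/2}$. Since $N/w\to0$, the formula for $\E Z$ follows. In particular $\E Z=\e^{K(\hb(t)+t\ln2-c+o(1))}$.

Write $f_{\m x}=\prod_\ell f((\m{Ax})_\ell)$. Fix $\m x$ of weight $w$, let $\m x'$ be uniform among the error vectors of weight $w$, and set $R(\m x')=\E[f_{\m x}f_{\m x'}]/(\E f_{\m x})^2$. By symmetry and Chebyshev's inequality, it suffices to show that the average of $R$ is at most $1+o(1)$. Put $\theta=\m x^T\m x'/w$, let $j$ be the number of positions in the support of $\m x'$ but not of $\m x$, and fix a small $\gamma>0$.

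\emph{Case 1: $|\theta|>1-\gamma$.} Then $\m x'$ differs from $\m x$ or from $-\m x$ in at most $2\gamma K$ positions. There are at most $\e^{\gamma'K}$ such vectors, where $\gamma'\to0$ with $\gamma$. As $R\le1/\E f_{\m x}$, their contribution is at most $\e^{\gamma'K}/\E Z$, which tends to $0$ if $\gamma$ is small.

\emph{Case 2: $|\theta|\le1-\gamma$, and either the spreading is Gaussian or $j\ge\sqrt K$.} In the Gaussian case the joint density of $(\m a^T\m x,\m a^T\m x')$ is at most $1/(2\pi w\sqrt{1-\theta^2})$. In the binary case, Fourier inversion bounds every joint point mass by
\[
\frac1{\pi^2}\iint_{[-\pi/2,\pi/2]^2}\prod_k|\cos(\xi x_k+\xi'x_k')|\,d\xi\,d\xi'\le\frac4{2\pi w\sqrt{1-\theta^2}}+2^{-j/2}.
\]
Here we used $\cos u\le\e^{-u^2/2}$ on the square $[-\pi/4,\pi/4]^2$, and the factor $|\cos\xi\cos\xi'|^j$ outside it. For both ensembles,
\[
R\le(1+o(1))(1-\theta^2)^{-N/2}\le(1+o(1))\e^{N\theta^2/2\gamma}.
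\]
Given the support of $\m x'$, the variable $w\theta$ is a sum of at most $w$ independent signs. Hence the average of $\e^{N\theta^2/2\gamma}$ is at most $(1-N/(\gamma w))^{-1/2}\to1$.

\emph{Case 3: $|\theta|\le1-\gamma$, the spreading is binary and $j<\sqrt K$.} The sets $\{k:x_kx_k'=1\}$ and $\{k:x_kx_k'=-1\}$ each have at least $\gamma w/3$ elements. Given the entries of $\m a$ outside them, the values of $\m a^T\m x$ and $\m a^T\m x'$ determine the sum of $a_kx_k$ over each set. So every joint point mass is at most $C/w$, and $R\le C^N$. This case has probability at most $\e^{o(K)}/\binom Kw$, so its contribution tends to $0$.
\end{IEEEproof}

\section{}\label{appC}
\begin{IEEEproof}[Proof of Lemma~\ref{gal}]
Put $K'=K(1+4\beta^{-1/3})$. For binary spreading let $\mathfrak m_y$ be the measure with mass $4\phi_{K'}(y')$ at each $y'\in y+4\mathbb Z$. For Gaussian spreading let every $\mathfrak m_y$ have density $\phi_{K'}$. Set $\mathfrak m=\frac12(\mathfrak m_K+\mathfrak m_{K+2})$.

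\emph{Step 1: comparison with independent codewords.} Let $m\le2$, and let $\m b^0,\dots,\m b^m$ be pairwise nearly orthogonal. We claim that the joint law of the variables $Y_i=\m a^T\m b^i$ is at most
\begin{equation}\label{dom}
(1+o(1))\,\mathfrak m(dy_0)\prod_{i=1}^m\mathfrak m_{y_0+2d(\m b^0,\m b^i)}(dy_i).
\end{equation}
Comparisons of this kind between binomial and Gaussian laws were used for superposition codes in \cite{tkt}.

Split the positions $k$ into $2^m$ classes according to $(b_k^0b_k^i)_{1\le i\le m}$. Each class size $n$ satisfies $n+1\le K'/2^m$ and $n\sim K'/2^m$. The sums of $a_kb_k^0$ over the classes are independent. In the Gaussian case each has density at most $(1+o(1))\phi_{K'/2^m}$. In the binary case each has mass at most $(2+o(1))\phi_{K'/2^m}$. This is Stirling's formula at the center, and it extends outward because, for $u\ge0$, the ratio of the masses at $u+2$ and $u$ is
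\[
\frac{n-u}{n+u+2}\le\e^{-2(u+1)/(n+1)}=\frac{\phi_{n+1}(u+2)}{\phi_{n+1}(u)}.
\]
The $Y_i$ are coordinates of the Hadamard transform of the class sums, which proves \eqref{dom} in the Gaussian case. In the binary case the transform has mass at most $2$, $8$ or $256$ times $(1+o(1))\prod\phi_{K'}$ for $m=0,1,2$, respectively. For $m=2$ the unused fourth coordinate ranges over a progression of step $8$, and summing over it reduces $256$ to $32$. The constant is thus $2\cdot4^m$ in each case. Finally, $Y_0\equiv K\pmod2$ and $Y_i\equiv Y_0+2d(\m b^0,\m b^i)\pmod4$. This proves \eqref{dom}.

\emph{Step 2: a moment bound.} Fix $\rho\ge0$ and a parity $\iota\in\{0,1\}$. With $\alpha=1/(1+\rho)$ and $\m y=\m{Ab}$, define
\[
\Theta_y(r)=\int\phi_v(r-y')^\alpha\,\mathfrak m_y(dy'),\qquad\Xi=2^K\prod_{\ell=1}^N\frac{\Theta_{y_\ell+2\iota}(r_\ell)}{\phi_v(r_\ell-y_\ell)^\alpha}.
\]
Let $\nu_m$ count the ordered $m$-tuples of rivals whose distances from $\m b$ have parity $\iota$, and which are nearly orthogonal to $\m b$ and to each other. Put $\nu_0=1$. We claim that
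\begin{equation}\label{mom}
\E[\nu_m\Xi^{\rho-m}]\le\e^{-NG_{\lambda_K}(\rho,v)+o(N)},\qquad m=0,1,2.
\end{equation}
Bound the indicator of each rival by its likelihood ratio raised to the power $\alpha$, and apply \eqref{dom} in every row. Integrating out one rival's codeword and multiplying by its at most $2^K$ choices produces one factor $\Xi$. Since $1-\alpha\rho=\alpha$, the left-hand side of \eqref{mom} is at most
\[
2^{\rho K}\e^{o(N)}\Big(\frac12\sum_{y\in\{K,K+2\}}\int\Theta_y\Theta_{y+2\iota}^\rho\,dr\Big)^N\le2^{\rho K}\e^{o(N)}\Big(\max_y\int\Theta_y^{1+\rho}dr\Big)^N,
\]
where the second step is H\"older's inequality.

We have $\phi_v^\alpha=\kappa\phi_{v_\rho}$ with $\kappa^{1+\rho}=(2\pi v_\rho)^{\rho/2}\sqrt{1+\rho}$. Completing the square gives
\[
\Theta_y(r)=\kappa\,\phi_{K'+v_\rho}(r)\,\vartheta_{\omega v_\rho}(\omega r-y),\qquad\omega=K'/(K'+v_\rho).
\]
Here $\omega\to1$, because $v=O(K/4^\beta)$. The Gaussian factor varies on the scale $\sqrt K$, while the last factor is bounded and has period $4+o(1)$. In the integral of $\Theta_y^{1+\rho}$, the power of the last factor may therefore be replaced by its mean over a period. As $\int\phi_K^{1+\rho}=(2\pi K)^{-\rho/2}(1+\rho)^{-1/2}$, we obtain
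\begin{equation}\label{E0}
2^{\rho\beta}\int\Theta_y^{1+\rho}dr=(1+o(1))(\lambda_Kv_\rho)^{\rho/2}\e^{L(\rho,v)}=(1+o(1))\e^{-G_{\lambda_K}(\rho,v)}.
\end{equation}
This proves \eqref{mom}.

\emph{Step 3: proof of (i).} For $\rho\le1$, distinguishing $\Xi>1$ from $\Xi\le1$ gives $1_{\{\nu_1\ge1\}}\le\Xi^\rho+\nu_1\Xi^{\rho-1}$. So \eqref{mom}, for both parities, bounds the probability of a nearly orthogonal rival. By \eqref{small} and \eqref{exc}, there is a rival in $\mathcal E(\m b)$ with probability at most $\e^{-N\beta^{1/4}}$.

\emph{Step 4: proof of (ii).} Abbreviate $G(\rho)=G_\lambda(\rho,v)$. Gallager's function $-\ln\int\Theta_y^{1+\rho}$ is concave in $\rho\ge0$ by H\"older's inequality \cite[Theorem~5.6.3]{gallager}. By \eqref{E0}, so is $G$. The assumption $\Esp>\Er$ therefore implies $\Er(v)=G(1)<G(\rho)$ for some $\rho\in(1,2]$. Use this $\rho$ and $\iota=0$.

Let $\nu$ count the rivals at distance exactly $w=2\lfloor K/4\rfloor$, and take $f(u)=\e^{-u^2/2v}$ in Lemma~\ref{second}. That lemma applies because $c_K\to\ln2$. We have $m_f=\sqrt{2\pi v}\,\e^{L(1,v)}$; in the binary case this follows from Poisson summation and \eqref{L1}. Whp $\|\m{Ax}\|\le K^2$ for all error vectors, so \eqref{Q} gives whp
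\begin{equation}\label{first}
\E[\nu\mid\m A]\ge K^{-3}2^{-w}Z=(2\lambda v)^{N/2}\e^{NL(1,v)+o(N)}=\e^{-NG(1)+o(N)}.
\end{equation}

Let $M=\e^{o(N)}$ be the size of a Hamming ball of radius $w_0$. Let $\nu'$ count the ordered pairs $\m b'=\m b-2\m x'$, $\m b''=\m b-2\m x''$ of these rivals with $\m b''\in\mathcal E(\m b')$. Then
\begin{equation}\label{split}
\nu\le M1_{\{\nu\ge1\}}+\nu_1\Xi^{\rho-1}+\nu_2\Xi^{\rho-2}+\nu'.
\end{equation}
If $\Xi>1$, this follows from $\nu\le\nu_1$. If $\Xi\le1$ and $\nu\ge1$, fix one rival. At most $M$ rivals lie within distance $w_0$ of it, and each of the others forms with it a pair counted by $\nu_2$ or $\nu'$.

To bound $\E\nu'$, note that the indicator that both $\m b'$ and $\m b''$ are rivals is at most
\[
\e^{\|\m z\|^2/3v}\;\e^{-\|\m z+2\m{Ax}'\|^2/6v}\;\e^{-\|\m z+2\m{Ax}''\|^2/6v}.
\]
Average first over the $j=d(\m b',\m b'')/2$ columns that are used by $\m x''$ alone, then over the other columns, and then over $\m z$. By \eqref{small} the result is at most $(C/j)^{N/2}(C/w)^{N/2}3^{N/2}$. Summing over $\m b''$ with \eqref{exc}, and then over $\m b'$, gives $\E\nu'\le\e^{CN-N\beta^{1/4}}$.

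By this bound, \eqref{mom} and Markov's inequality, whp the last three terms of \eqref{split} have conditional mean at most $\e^{-NG(\rho)+o(N)}$ given $\m A$. This is negligible compared with \eqref{first}. Hence whp $\PP(\nu\ge1\mid\m A)\ge\e^{-NG(1)-o(N)}$. Whenever a rival exists, the ML detector with uniformly broken ties errs with probability at least $\frac12$, and (ii) follows.
\end{IEEEproof}

\end{document}
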